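# Primal-Dual Recentering in Fixed Dimension Is Polynomially Faster for Linear than for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky introduced primal-dual search directions with a parameter $\rho\in[0,2]$, where $\rho=0$ gives the standard Newton direction. With their default step size, they bound the number of steps needed to recenter from proximity $\delta_0$ by $O(\delta_0^{8/(4+\rho)})$, for linear optimization (LO) and semidefinite optimization (SDO) alike. We show that the two classes behave differently when $\delta_0$ is large, as it is after an aggressive barrier update. For LO with a fixed number $n$ of variables, the same algorithm needs at most $\delta_0^{(2+\rho)/(3+2\rho)}\le\delta_0^{2/3}$ steps, up to a polylogarithmic factor whose constant and degree depend only on $n$. For SDO, the exponent $8/(4+\rho)\ge 4/3$ is attained on a single strictly complementary $3\times3$ problem, after one update from the central path. For $\rho=0$ and suitable noncentral starting points, this problem needs $\Omega(\delta_0^2)$ steps whatever positive step sizes are used.

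**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Large Update, Iteration Complexity.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

When a primal-dual interior point method is carried over from LO to SDO with the Nesterov–Todd (NT) scaling [9], its iteration bound usually survives unchanged. The paper of Peng, Roos and Terlaky [10] is a good example, since its two bounds agree down to the constants. That paper also points out that its analysis tolerates very aggressive updates of the barrier parameter. We use such updates to test whether the agreement reflects the algorithm or only its analysis.

Consider the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. For a strictly feasible pair $(x,s)$ and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad d_x=v\Delta x/x,\qquad d_s=v\Delta s/s.$$

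The direction of [10] is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=v^{-1-\rho}-v. \tag{1}$$

The proximity is $\delta=\|v-v^{-1}\|$. After multiplying $\mu$ by $1-\theta$, the algorithm *recenters*: it takes damped steps along (1) until $\delta$ is below a threshold $\tau\ge1$. If it starts from proximity $\delta_0$, the bound in [10] is $O(\delta_0^{8/(4+\rho)})$ steps in both classes. Writing $K=1/(1-\theta)$, one has $\delta_0\le(\tau+\sqrt n)\sqrt K$ after an update [10, Lemma 3.11].

Our question is the following. *Does recentering really cost this power of $K$, and is the cost the same for LO and SDO?* For the default step size of [10], with $n$ and $\tau$ fixed and $K\to\infty$, we obtain these numbers of steps.

| | general $\rho$ | $\rho=0$ | $\rho=2$ |
|---|---|---|---|
| Upper bound of [10], LO and SDO | $K^{4/(4+\rho)}$ | $K$ | $K^{2/3}$ |
| Lower bound, SDO with $n=3$ (Theorem 4.3) | $K^{4/(4+\rho)}$ | $K$ | $K^{2/3}$ |
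| Upper bound, LO, up to logarithms (Theorem 3.7) | $K^{(2+\rho)/(6+4\rho)}$ | $K^{1/3}$ | $K^{2/7}$ |

Thus, up to logarithms, the count for LO problems of any fixed size is at most the square root of the count for one $3\times3$ SDO problem. The LO bound does not depend on $A,b,c$, and no analysis that also applies to SDO can prove it.

Our LO bound grows rapidly with $n$, so it does not improve the known bounds for fixed $\theta$ and growing $n$. Nor do we advocate huge updates, since repeated halving of $\mu$ takes $O(\log K)$ steps in both classes when $n$ is fixed.

The best earlier recentering bounds that we know for these directions come from self-regular and kernel functions [11, 3]. With their own proximities and step sizes, they give $O(K^{(2+\rho)/(2+2\rho)})$. This exponent exceeds $1/2$ for every $\rho$, and it is obtained by estimating one step at a time. Very short steps from a central point are a different matter; for the affine scaling direction they give bounds polynomial in $n$ and $\log K$ [6]. The lower bounds in [12, 5, 1] concern LO problems of growing size.

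The closest precedents for a difference between the classes are the examples of Muramatsu [7] and of Muramatsu and Vanderbei [8]. There, affine scaling methods for SDO converge to nonoptimal points, although the NT direction succeeds on the example of [8]. The first stage of our SDO example is a jamming effect of this kind.

Our LO proof bounds a quantity resembling the total curvature of the polygonal trajectory. Bounds of this type on the exact central path are known [4], as are methods designed to exploit the polyhedral structure of that path [13, 2]. Our iterates may be far from the path, and we use a different argument. The coordinates of the iterates have only polylogarithmically many orders of magnitude. If two iterates have the same orders of magnitude, the chord between them nearly solves the Newton system, and this limits the size of the search direction.

Section 2 contains two technical results. Section 3 treats LO, Section 4 treats SDO, and Section 5 lists some open questions.

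Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $v_{[1]}\ge\dots\ge v_{[n]}$ for the ordered entries of $v$, and $\nu=v_{[n]}$. For a pair $d=(d_x,d_s)$ we put $|d_i|^2=d_{x,i}^2+d_{s,i}^2$. A subscript $+$ marks a quantity after a step.

## 2 Technical Results

The first result describes the effect of a step on one coordinate.

**Lemma 2.1** *Let $0<\alpha\le1/10$ and $g>0$, and suppose that $a+a'=g-\alpha$ and $a^2+a'^2\le1$. Put $y=(1+a)(1+a')$ and $\chi=(a-a')/2$. Then $g<2$, $\ 2/5\le y\le(1+g/2)^2$, and*

$$\frac1y-1\le-\frac25g+2\alpha+\chi^2\min\Big\{3,\frac{2}{5g}\Big\}. \tag{2}$$

**Proof:** We have $g-\alpha\le\sqrt2$ and $\chi^2\le1/2$. Let $z=(1+(g-\alpha)/2)^2$, so that $y=z-\chi^2$. Then $z\ge0.9+g$ and $y\ge0.4+g$. This gives the first claims, and also

$$zy\ge0.36+1.3g+g^2\ge\max\{1/3,\ 5g/2\}.$$

Since $1/y=1/z+\chi^2/(zy)$, it remains to bound $1/z-1$. The convex function $(1+t/2)^{-2}-1$ is at most $-2t/5$ at $t=0$ and $t=\sqrt2$, hence also in between. This settles the case $g\ge\alpha$. If $g<\alpha$, then $1/z-1\le\alpha/(1-\alpha)\le2\alpha-2g/5$. □

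The second result is the counting argument behind the LO bound.

**Proposition 2.2** *Let $\alpha_k,\lambda_k>0$, $e_k\ge0$ and $0\le F_k\le\bar F$ be given for $k$ in a finite interval of integers, colored with at most $\mathcal C$ colors. Put*

$$T_{kl}=\sum_{k\le m<l}\alpha_m,\qquad W_{kl}=\sum_{k\le m<l}\alpha_me_m,\qquad W=\sum_m\alpha_me_m.$$

*Let $\kappa\ge1$ and $0<F_*\le\bar F$. Suppose that $\alpha_kF_k\le\kappa\lambda_k$ for all $k$. Suppose also that whenever $k<l$ have the same color, we have $1/2\le\lambda_l/\lambda_k\le2$ and*

$$F_k\le\kappa\big(\lambda_k/T_{kl}+W_{kl}+F_*\big). \tag{3}$$

*Then*

$$\sum_{k:\,F_k>4\kappa F_*}\frac{\alpha_kF_k^2}{\lambda_k}\le32\kappa\,\mathcal C\,\Big(1+\log_2\frac{\bar F}{F_*}\Big)(\bar F+4\kappa W).$$

**Proof:** Fix a number $\Phi=4\kappa F_*2^i<\bar F$, with $i\ge0$ an integer. Cut the indices into consecutive windows, closing a window as soon as its sum of $\alpha_me_m$ exceeds $\Phi/(4\kappa)$. There are at most $1+4\kappa W/\Phi$ windows.

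Let $\mathcal S$ be the set of indices of one color in one window for which $\Phi<F_k\le2\Phi$. Suppose it is nonempty, with first element $k$ and last element $l$. If $k<l$, then $W_{kl}\le\Phi/(4\kappa)$, so (3) gives $T_{kl}\le2\kappa\lambda_k/\Phi$. In any case $\alpha_l\le\kappa\lambda_l/\Phi\le2\kappa\lambda_k/\Phi$. Hence

$$\sum_{m\in\mathcal S}\frac{\alpha_mF_m^2}{\lambda_m}\le\frac{4\kappa\lambda_k}{\Phi}\cdot\frac{8\Phi^2}{\lambda_k}=32\kappa\Phi.$$

Now sum over colors, windows and values of $\Phi$. □

## 3 Recentering for LO and Its Complexity

We first fix the algorithm. We then estimate the corrector part and the predictor part of its direction, and finally count the steps.

### 3.1 The algorithm

The default step size of [10] is

$$\alpha=\frac{2\eta}{\omega\,(3+2\eta+\sqrt{4\eta+9})},\qquad \eta=\frac{\sigma^2\nu^2}{\omega}, \tag{4}$$

where

$$\omega=\|(\Delta x/x,\Delta s/s)\|,\qquad \sigma^2=\sum_i(v_i-v_i^{-3})(v_i-v_i^{-1-\rho}).$$

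> **Recentering Algorithm**
> **Input:** a strictly feasible $(x,y,s)$; $\ \mu>0$; $\ \rho\in[0,2]$; $\ \tau\ge1$.
> **while** $\delta\ge\tau$ **do**
> &emsp;solve (1) and compute $\alpha$ from (4);
> &emsp;$(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

It follows from (4) that $\alpha\omega<1$ and

$$\frac15\min\Big\{\frac1\omega,\frac{\sigma^2\nu^2}{\omega^2}\Big\}\le\alpha\le\frac{\sigma^2\nu^2}{3\omega^2}. \tag{5}$$

From [10, Lemma 3.3 and Theorem 3.7] we use that, for LO and $\delta\ge1$,

$$\sigma\ge\delta,\qquad \delta_+^2\le\delta^2-\tfrac12\alpha\sigma^2,\qquad \delta_+^2\le\delta^2-\tfrac1{30}. \tag{6}$$

Every term of $\sigma^2$ is nonnegative, so

$$\sigma^2\ge\tfrac12\nu^{-4-\rho}\quad\text{if }\nu\le\tfrac12. \tag{7}$$

By scaling we assume $\mu=1$. In this section $C$ denotes constants that depend only on $n$. We take $M\ge M_0$, where $M_0$ is sufficiently large in terms of $n$, and put

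$$L=\ln M,\qquad \lambda_*=M^{-1/(3+2\rho)}.$$

A *block* is a sequence of consecutive steps that all start at iterates with $M/2<\delta\le M$ and whose step sizes add up to at most $1/10$. All iterates of a block, including the final one, satisfy $1/(2M)\le v_i\le2M$. For a quantity $f$ with value $f^{(k)}$ at the start of step $k$, we write $\langle f\rangle=\sum_k\alpha_kf^{(k)}$, the sum being over the block.

For a step in a block, Lemma 2.1 applies to each coordinate with

$$a_i=\frac{\alpha d_{x,i}}{v_i},\qquad a_i'=\frac{\alpha d_{s,i}}{v_i},\qquad g_i=\alpha v_i^{-2-\rho},\qquad y_i=\frac{v_{+,i}^2}{v_i^2}.$$

Moreover, $v_{+,i}$ is the geometric mean of $v_i+\alpha d_{x,i}$ and $v_i+\alpha d_{s,i}$. Therefore

$$\alpha\le2\nu^{2+\rho},\qquad \frac{v_i}2\le v_{+,i}\le\min\Big\{2v_i,\ v_i+\frac\alpha2v_i^{-1-\rho}\Big\},\qquad |v_{+,i}-v_i|\le\alpha|d_i|. \tag{8}$$

As in [10], split $d=\hat d+\check d$. The predictor $\hat d$ solves (1) with right-hand side $-v$, and the corrector $\check d$ solves it with right-hand side $v^{-1-\rho}$. The primal and dual parts lie in orthogonal subspaces, so

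$$\|\hat d\|=\|v\|,\qquad \|\check d\|=\|\check d_x-\check d_s\|=G:=\|v^{-1-\rho}\|.$$

For $j=1,\dots,n$ define

$$\lambda_j=\max\{v_{[j]},\lambda_*\},\qquad e_j=\sum_i\frac{|d_i|^2}{\max\{v_i,\lambda_j\}},\qquad \hat e_j=\sum_i\frac{|\hat d_i|^2}{\max\{v_i,\lambda_j\}}.$$

Then $\nu\le\lambda_j$ and

$$e_j\le2\hat e_j+2G^2/\lambda_j. \tag{9}$$

Our aim is to show, by induction on $j$, that $\langle e_j\rangle$ is at most $M$ times a power of $L$.

### 3.2 Magnitude of the corrector

We use the potential $\Pi=2\sum_i\int_{v_i}^{2M}t^{-1-\rho}\,dt$. It satisfies

$$0\le\Pi\le CL\nu^{-\rho}. \tag{10}$$

**Lemma 3.1** *For every step of a block and every $j$,*

$$\Pi_+-\Pi\le\alpha\big(-\tfrac1{10}G^2+6\lambda_j\hat e_j+12n^2\big).$$

**Proof:** Since $\rho\le2$, we have $2\int_{\sqrt y}^1t^{-1-\rho}dt\le2\int_{\sqrt y}^1t^{-3}dt=1/y-1$ for all $y>0$. Hence $\Pi_+-\Pi\le\sum_iv_i^{-\rho}(1/y_i-1)$. We apply (2), using

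$$\sum_iv_i^{-\rho}g_i=\alpha G^2,\qquad v_i^{-\rho}\chi_i^2=\frac\alpha4\,g_i(d_{x,i}-d_{s,i})^2.$$

This gives

$$\frac{\Pi_+-\Pi}{\alpha}\le-\frac25G^2+2n\nu^{-\rho}+\frac14\sum_i(d_{x,i}-d_{s,i})^2\min\Big\{3g_i,\frac25\Big\}.$$

As $(d_{x,i}-d_{s,i})^2\le2(\check d_{x,i}-\check d_{s,i})^2+4|\hat d_i|^2$, the last term is at most $G^2/5+3\sum_ig_i|\hat d_i|^2$. By (8),

$$g_i\le2\nu/v_i\le2\lambda_j/\max\{v_i,\lambda_j\},$$

so $3\sum_ig_i|\hat d_i|^2\le6\lambda_j\hat e_j$. Finally, $2n\nu^{-\rho}\le2n(1+G)\le G^2/10+12n^2$. □

Call a block *regular* if $G\le30nM$ at its first iterate.

**Lemma 3.2** *Every block becomes regular or empty after at most $CL^2$ initial steps are removed.*

**Proof:** Suppose $G>30nM$. Then $\nu\le1/2$, $\Pi\ge1$ and $\omega\le\|d\|/\nu\le2G/\nu$. Since $\lambda_1\hat e_1=\|v\|^2\le4nM^2$, Lemma 3.1 gives $\Pi_+\le\Pi-\alpha G^2/20$. By (5) and (7),

$$\alpha G^2\ge\tfrac15\min\{\nu G/2,\ \sigma^2\nu^4/4\}\ge\nu^{-\rho}/40.$$

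With (10) this yields $\Pi_+\le(1-1/(CL))\Pi$. Initially $\Pi\le CLM^2$, and the claim follows. □

Next we show that the corrector is controlled by the predictor on average.

**Lemma 3.3** *In a regular block, for every $j$,*

$$\langle G^2/\lambda_j\rangle+\langle e_j\rangle\le CL\big(\langle\hat e_j\rangle+L^6M\big).$$

**Proof:** Write $\lambda=\lambda_j$. We first claim that

$$\lambda/\lambda_+-1\le2\alpha+2\alpha^2e_j/\lambda. \tag{11}$$

This is clear if $\lambda=\lambda_*$. Otherwise each of the $j$ largest coordinates has $v_i\ge\lambda$, and so $\chi_i^2\le\alpha^2|d_i|^2/(2v_i^2)\le\alpha^2e_j/(2\lambda)$. By (2), $v_i/v_{+,i}\le1+2\alpha+3\chi_i^2$. This proves (11).

By (8) and (10), $\Pi_+\le CL\nu^{-\rho}$ and $\alpha\nu^{-\rho}\le2\nu^2$. Together with (9) and (11), these imply

$$\frac{\Pi_+}{\lambda_+}-\frac{\Pi_+}{\lambda}\le CL\alpha\,(\hat e_j+R),\qquad R:=\frac{\nu^{-\rho}}{\lambda}+\frac{\nu^2G^2}{\lambda^3}.$$

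If $\nu\le\lambda_*/L$, then $\nu^{-\rho}\le\nu^{2+\rho}G^2$ gives $R\le2G^2/(L^2\lambda)$. In this case $CLR\le G^2/(20\lambda)$, because $M\ge M_0$. If $\nu>\lambda_*/L$, then $R\le CL^6\lambda_*^{-3-2\rho}=CL^6M$.

In both cases, adding the inequality of Lemma 3.1 divided by $\lambda$ gives

$$\frac{\Pi_+}{\lambda_+}-\frac{\Pi}{\lambda}\le\alpha\Big(-\frac{G^2}{20\lambda}+CL\hat e_j+CL^7M\Big).$$

At the first iterate, $\nu^{-\rho}\le(30nM)^{\rho/(1+\rho)}\le CM^{2/3}$ and $1/\lambda\le M^{1/3}$, so $\Pi/\lambda\le CLM$. Summing over the block bounds $\langle G^2/\lambda_j\rangle$. The bound for $\langle e_j\rangle$ follows from (9). □

### 3.3 Magnitude of the predictor

Say that two iterates lie in the same *cell* if they have the same values of $\lfloor\log_2x_i\rfloor$ and $\lfloor\log_2s_i\rfloor$ for all $i$.

**Lemma 3.4** *The iterates of a block occupy at most $CL^{2n}$ cells.*

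**Proof:** For two iterates we have $(x-x')^T(s-s')=0$. Hence $x^Ts'+x'^Ts=x^Ts+x'^Ts'\le8nM^2$. Dividing by $x_i's_i'\ge1/(4M^2)$ shows that $x_i/x_i'$ and $s_i/s_i'$ are at most $32nM^4$. □

Fix $j<n$, and measure the predictor on the small coordinates by

$$F=\Big(\sum_{i:\,v_i\le\lambda_{j+1}}|\hat d_i|^2\Big)^{1/2}.$$

If $v_i>\lambda_{j+1}$, then $v_i\ge\lambda_j$. Consequently

$$\hat e_{j+1}\le\hat e_j+F^2/\lambda_{j+1}. \tag{12}$$

The following chord estimate is the main step of the proof.

**Lemma 3.5** *Let steps $k<l$ of a block start in the same cell. Put $T=\sum_{k\le m<l}\alpha_m$ and $W=\sum_{k\le m<l}\alpha_me_j^{(m)}$. Then, at iterate $k$,*

$$F\le26\sqrt n\,\big(\lambda_{j+1}/T+W+\lambda_*^{-1-\rho}\big).$$

**Proof:** Unmarked quantities refer to iterate $k$, and sums over $m$ run over $k\le m<l$. Put

$$\xi=\frac{x^{(l)}-x}{x},\qquad \zeta=\frac{s^{(l)}-s}{s},\qquad \Gamma=\lambda_{j+1}+TW+T\lambda_*^{-1-\rho}.$$

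Then $|\xi_i|,|\zeta_i|\le1$. The vector $v\xi-T\hat d_x$ lies in the null space of $A\operatorname{diag}(x/v)$, and $v\zeta-T\hat d_s$ lies in its row space. The $i$th entry of their sum is $r_i=v_i(\xi_i+\zeta_i+T)$. By orthogonality and the triangle inequality,

$$TF\le\sqrt{2n}\,\lambda_{j+1}+\|r\|.$$

It therefore suffices to show $|r_i|\le24\Gamma$ for each $i$. This is immediate if $v_i\le8\Gamma$, so assume $v_i>8\Gamma$. Then $v_i\ge\lambda_j$.

We first show that coordinate $i$ changes little between the two iterates. By (8), one step raises $\max\{v_{i'},\lambda_*\}$ by at most $4\alpha\lambda_*^{-1-\rho}$, for any coordinate $i'$. To see this, distinguish $v_{i'}\le\lambda_*/2$ from $v_{i'}>\lambda_*/2$. Between $k$ and $l$, neither $v_i$ nor $\lambda_j$ can therefore rise by more than $4\Gamma$. Hence $\max\{v_i^{(m)},\lambda_j^{(m)}\}\le2v_i$, and so $\sum_m\alpha_m|d_i^{(m)}|^2\le2v_iW$. The Cauchy–Schwarz inequality gives

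$$\sum_m\alpha_m|d_i^{(m)}|\le\sqrt{2v_iTW}\le v_i/2.$$

By (8), $v_i^{(m)}\ge v_i/2$ throughout. It follows that

$$\ell:=\sum_m\frac{\alpha_m|d_i^{(m)}|}{v_i^{(m)}}\le\sqrt{\frac{8TW}{v_i}}\le1.$$

Expanding $1+\xi_i=\prod_m(1+a_i^{(m)})$ gives $|\xi_i-\sum_ma_i^{(m)}|\le\exp(\ell)-1-\ell\le\ell^2$, and likewise for $\zeta_i$. Also,

$$\sum_m\big(a_i^{(m)}+a_i'^{(m)}\big)+T=\sum_mg_i^{(m)}\in\big[0,\ 16Tv_i^{-2-\rho}\big].$$

Therefore $|r_i|\le2v_i\ell^2+16Tv_i^{-1-\rho}\le16\Gamma$. □

**Lemma 3.6** *In a regular block, $\langle e_n\rangle+\langle G^2/\lambda_n\rangle\le CL^{2n^2+5}M$.*

**Proof:** Fix $j<n$. We apply Proposition 2.2 to the sequences $\alpha$, $\lambda_{j+1}$, $e_j$ and $F$, with the cells as colors and

$$\kappa=26\sqrt n,\qquad F_*=\lambda_*^{-1-\rho},\qquad \bar F=2\sqrt nM.$$

Within a cell, $\lambda_{j+1}$ varies by at most a factor 2, and Lemma 3.5 gives (3). By (8), $\alpha G\le2\sqrt n\,\nu$, so

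$$\alpha F\le\alpha\omega\lambda_{j+1}+\alpha G\le3\sqrt n\,\lambda_{j+1}.$$

Thus all the hypotheses hold. The steps with $F\le4\kappa F_*$, which the proposition omits, satisfy $F^2/\lambda_{j+1}\le CF_*^2/\lambda_*=CM$. Using Lemma 3.4 and (12), we obtain

$$\langle\hat e_{j+1}\rangle\le\langle\hat e_j\rangle+CL^{2n+1}\big(M+\langle e_j\rangle\big).$$

Put $B_j=\langle\hat e_j\rangle+L^6M$. Lemma 3.3 gives $B_{j+1}\le CL^{2n+2}B_j$. Since $\hat e_1=\|v\|^2/\lambda_1\le2nM$, we have $B_1\le CL^6M$. Hence $B_n\le CL^{2n^2+4}M$, and one more application of Lemma 3.3 finishes the proof. □

### 3.4 Complexity of recentering

**Theorem 3.7** *Let $\rho\in[0,2]$ and $\tau\ge1$. For every LO problem with $n$ variables and every strictly feasible starting point with proximity $\delta_0\ge1$, the algorithm with the default step size (4) stops within*

$$C\,\delta_0^{\frac{2+\rho}{3+2\rho}}\,(1+\ln\delta_0)^{2n^2+5}$$

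*steps, where $C$ depends only on $n$.*

**Proof:** Consider a step in a regular block. By (5),

$$1\le5\alpha\Big(\omega+\frac{\omega^2}{\sigma^2\nu^2}\Big).$$

Since $\omega^2=\sum_i|d_i|^2/v_i^2\le e_n\lambda_n/\nu^2$, we have

$$\frac{\omega^2}{\sigma^2\nu^2}\le e_n\frac{\lambda_n}{\sigma^2\nu^4},\qquad 2\omega\le\lambda_*^{1+\rho}\Big(e_n+\lambda_*^{-2-2\rho}\frac{\lambda_n}{\nu^2}\Big).$$

If $\nu\ge\lambda_*$, then $\lambda_n=\nu$. Using $\sigma\ge M/2$, we get

$$\frac{\lambda_n}{\sigma^2\nu^4}\le\frac4{M^2\lambda_*^3}\le4\lambda_*^{1+\rho},\qquad \lambda_*^{-2-2\rho}\frac{\lambda_n}{\nu^2}\le M.$$

If $\nu<\lambda_*$, then $\lambda_n=\lambda_*$. Using (7), we get

$$\frac{\lambda_n}{\sigma^2\nu^4}\le2\lambda_*^{1+\rho},\qquad \lambda_*^{-2-2\rho}\frac{\lambda_n}{\nu^2}\le\frac{G^2}{\lambda_n}.$$

In either case,

$$1\le C\lambda_*^{1+\rho}\,\alpha\,\big(e_n+G^2/\lambda_n+M\big).$$

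We sum this over the block and use Lemma 3.6. As $\lambda_*^{1+\rho}M=M^{(2+\rho)/(3+2\rho)}$, a regular block has at most $CL^{2n^2+5}M^{(2+\rho)/(3+2\rho)}$ steps. By Lemma 3.2, the same holds for every block.

Now consider all steps that start with $M/2<\delta\le M$. By (6), $\delta_+^2\le(1-\alpha/2)\delta^2$. Their step sizes, except the last, therefore add up to at most $2\ln4<3$. Cutting whenever the running sum exceeds $1/10$ splits these steps into at most 31 blocks and 31 single steps.

Finally, sum over those $M=\delta_0,\delta_0/2,\dots$ that are at least $M_0$. Once $\delta\le M_0$, at most $30M_0^2+1$ steps remain, by (6). □

Substituting $\delta_0\le(\tau+\sqrt n)\sqrt K$ gives the last row of the table in Section 1. For $\rho<2$, some power of $\delta_0$ is necessary in Theorem 3.7.

**Proposition 3.8** *Fix $\rho\in[0,2)$ and $\tau\ge1$. There are LO problems with $n=2$, and starting points with arbitrarily large $\delta_0$, on which the default step size needs $\Omega(\delta_0^{(2-\rho)/(4+\rho)})$ steps.*

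**Proof:** Take $A=(1,-1)$ and $x=s=(\nu_0,M)$ with $\nu_0=M^{-2/(4+\rho)}$, and put $b=Ax$, $c=s$. Then $\delta_0=\Theta(M)$, $\Delta x_1=\Delta x_2$ and $\Delta s_1=-\Delta s_2$.

While $x_1,s_1\in[\nu_0/2,2\nu_0]$, we have $x_2,s_2\in[M/2,2M]$, $\delta\ge\tau$ and $\sigma^2\le CM^2$. By (1), $|s_2\Delta x_2+x_2\Delta s_2|\ge M^2/8$. Thus $|\Delta x_1|+|\Delta s_1|\ge M/16$ and $\omega\ge M/(C\nu_0)$. By (5), each step changes $x_1$ and $s_1$ by a relative amount of at most

$$\alpha\omega\le CM\nu_0^3=CM^{-(2-\rho)/(4+\rho)}.\qquad\square$$

## 4 Recentering for Semidefinite Optimization

For strictly feasible $X$ and $S$, let $P\succ0$ satisfy $PSP=X$, and put $V=\mu^{-1/2}P^{-1/2}XP^{-1/2}$. The direction of [10] is the unique pair $(\Delta X,\Delta S)$ that preserves the linear constraints and satisfies

$$\Delta X+P\Delta SP=\sqrt\mu\,P^{1/2}(V^{-1-\rho}-V)P^{1/2}. \tag{13}$$

The numbers $\delta,\sigma,\nu$ are computed from the eigenvalues of $V$. The number $\omega^2$ is the sum of the squared eigenvalues of $X^{-1}\Delta X$ and $S^{-1}\Delta S$. The default step is again (4), so (5) holds. We write $p=\rho/2$.

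Let $\beta\in(0,1/4]$ be an absolute constant, to be fixed below. Our example is the $3\times3$ problem

$$\min\{X_{22}+\beta X_{33}:\ X_{11}=1,\ X_{33}=\sqrt2X_{12},\ X\succeq0\}. \tag{14}$$

For $t,\pi>0$, the matrices

$$X=\begin{pmatrix}1&t/\sqrt2&0\\ t/\sqrt2&t^2/2+\pi&0\\0&0&t\end{pmatrix},\qquad S=\begin{pmatrix}t^2/2+\pi&-t/\sqrt2&0\\-t/\sqrt2&1&0\\0&0&t+\beta\end{pmatrix} \tag{15}$$

are strictly feasible for (14) and its dual. At $t=\pi=0$ they form a strictly complementary optimal pair. We have

$$XS/\mu=\operatorname{diag}(u,u,z),\qquad u=\pi/\mu,\qquad z=t(t+\beta)/\mu.$$

**Lemma 4.1** *A step of size $\alpha$ along (13) preserves the form (15). Define*

$$\gamma=u^{-1-p}-1,\qquad h=\frac{\mu(z-z^{-p})}{2t+\beta},\qquad Q=\frac{h^2}{2\mu}.$$

*Then*

$$t_+=t-\alpha h,\qquad u_+=u+\alpha(u^{-p}-u)-\alpha^2Q,\qquad z_+=z+\alpha(z^{-p}-z)+2\alpha^2Q. \tag{16}$$

*If $z\ge1$, then $\omega^2=2\gamma^2+4Q/u+\omega_0^2$ with $0\le\omega_0\le1$. If $0<\alpha\omega\le1$, then $u/12\le u_+\le3u$.*

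**Proof:** Let $X'$ be the leading $2\times2$ block of $X$, so that $\det X'=\pi$. The corresponding blocks of $S$ and $P$ are $\operatorname{adj}X'$ and $X'/\sqrt\pi$. Let $H$ be the symmetric $2\times2$ matrix with $H_{11}=0$, $H_{12}=-h/\sqrt2$ and $\operatorname{Tr}(X'^{-1}H)=\gamma$. The pair

$$\Delta X=\operatorname{diag}(H,-h),\qquad \Delta S=\operatorname{diag}(\operatorname{adj}H,-h)$$

preserves the linear constraints and the form (15). Diagonalizing $X'$ verifies the identity

$$H+X'(\operatorname{adj}H)X'/\det X'=\operatorname{Tr}(X'^{-1}H)\,X'.$$

This is (13) on the leading block. On the last entry, (13) is the definition of $h$. Expanding $\det(X'+\alpha H)$ and $t_+(t_+ +\beta)$ gives (16).

The eigenvalues $\kappa_1,\kappa_2$ of $X'^{-1}H$ have sum $\gamma$ and product $-Q/u$. The leading block of $S^{-1}\Delta S$ has the same eigenvalues. This gives the formula for $\omega^2$, with

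$$\omega_0^2=h^2/t^2+h^2/(t+\beta)^2\le(1-z^{-1-p})^2.$$

If $\alpha\omega\le1$, then $|\alpha\kappa_i|\le1/\sqrt2$. The last claim follows from $u_+/u=(1+\alpha\kappa_1)(1+\alpha\kappa_2)$. □

Let $t_0\in[1/2,1]$ solve $t_0(t_0+\beta)=1$. From now on $\mu=1/K$, with $K$ sufficiently large in terms of $\beta$ and $\tau$. Call an iterate *early* if $\beta\le t\le t_0$. At an early iterate, $t(t+\beta)/(2t+\beta)^2\in[2/9,1/4]$, and hence

$$2\beta^2K\le z\le K,\qquad \frac z{36}\le Q\le\frac z8,\qquad 0<h\le\frac{2t}3,\qquad \omega^2\ge\frac{4Q}u\ge\frac z{9u}. \tag{17}$$

In particular $\delta^2\ge z-2\ge\tau^2$, so the algorithm cannot stop at an early iterate. We also have $\sigma^2\ge3z/8$ there, and $\sigma^2\le z+2u^{-2-p}$ if $u\le1$.

**Lemma 4.2** *Consider a default step from an early iterate with $u\le z$. Put $B=4000^2$ and $q=\min\{\sqrt{u/z},\,u^2\}$.*

*(i) If $u^{2+p}z\ge B$, then $u_+\le(1-\alpha)u-\alpha qz/4000$.*

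*(ii) If $u^{2+p}z\le1$, then $u_+\ge u$.*

**Proof:** (i) If $u\ge1$, then $\gamma^2\le1\le z/u$. If $u<1$, then $\gamma^2\le u^{-2-2p}\le u^{-3-p}\le z/u$. Thus $\omega^2\le4z/u$. Since $\nu^2=u$, (5) gives $\alpha\ge q/54$, and so $\alpha Q\ge qz/2000$.

For large $K$ we have $z\ge B$, and therefore

$$qzu^p=\min\{\sqrt{u^{1+2p}z},\ u^{2+p}z\}\ge\sqrt B.$$

Thus $u^{-p}\le qz/4000$. Inserting both estimates in (16) proves (i).

(ii) Here $u\le3/4$. By (5) and (17), $\alpha Q\le\sigma^2u^2/12\le u^{-p}/4$. Hence $u_+\ge u+\alpha(\tfrac34u^{-p}-u)\ge u$. □

**Theorem 4.3** *There is an absolute constant $\beta>0$ with the following property. Fix $\rho\in[0,2]$ and $\tau\ge1$. Start at the central point of (14) for the barrier parameter 1, and update this parameter to $1/K$. Then recentering with the default step size takes $\Omega(K^{4/(4+\rho)})=\Omega(\delta_0^{8/(4+\rho)})$ steps as $K\to\infty$.*

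**Proof:** The starting point is (15) with $t=t_0$ and $\pi=1$. Thus $u=z=K$ and $\delta_0^2=\Theta(K)$. We distinguish two stages.

The first stage lasts while the iterates are early and $u^{2+p}z\ge B$. Put $r=u/z$, which is initially 1. Lemma 4.2(i) and $u_+>0$ imply $\alpha<1$. Since $z_+\ge(1-\alpha)z$, we obtain

$$r_+\le r-\alpha q/4000.$$

In particular, $u\le z$ is preserved. Summing over the stage gives

$$\sum\alpha\le4000\sum(r-r_+)\Big(\frac1{\sqrt r}+\frac1{r^2z^2}\Big).$$

We have $\sum(r-r_+)/\sqrt r\le2$. At the start of each of these steps, $r\ge z^{-3/2}\ge K^{-3/2}$. Telescoping $1/r$, and treating the last step separately, gives $\sum(r-r_+)/r^2\le2K^{3/2}$. By (17), for large $K$,

$$\sum\alpha\le8000+O(\beta^{-4}K^{-1/2})\le8001.$$

Each of these steps satisfies $t_+\ge(1-2\alpha/3)t\ge\exp(-2\alpha)t$. We fix $\beta=\frac14\exp(-16002)$, making no attempt to optimize it. Then $t\ge2\beta$ throughout the first stage and at its end. If the stage never ends, there is nothing to prove. Otherwise it ends with $u^{2+p}z<B$.

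For the second stage put

$$u_*=K^{-1/(2+p)},\qquad B'=\sqrt{B/(2\beta^2)}.$$

At its start we have $u<B'u_*$. The preceding iterate had $u\ge u_*$, so Lemma 4.1 also gives $u\ge u_*/12$. By Lemma 4.2, a step from an early iterate with $u\le z$ does not increase $u$ if $u\ge B'u_*$, and does not decrease $u$ if $u\le u_*$. Together with Lemma 4.1, this shows that

$$u_*/12\le u\le3B'u_*$$

as long as the iterates are early. By (5) and (17), all these steps have

$$\alpha\le3u^2\Big(1+\frac2{u^{2+p}z}\Big)=O(u_*^2).$$

Since $t_+\ge t-\alpha$, bringing $t$ from $2\beta$ below $\beta$ takes $\Omega(u_*^{-2})=\Omega(K^{4/(4+\rho)})$ steps. □

Theorem 3.7 allows arbitrary starting points. If we allow them for SDO as well, the separation extends to other step sizes.

**Theorem 4.4** *Fix $\tau\ge1$, let $\mu=1/K$, and start at (15) with $t=t_0$ and $\pi=\mu$, so that $\delta_0^2=K+1/K-2$. Consider any positive step sizes along (13) that preserve strict feasibility. The following bounds hold as $K\to\infty$.*

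*(i) If $\rho\in[0,2]$ and $\alpha\omega\le1$ at every step, then recentering takes $\Omega(\delta_0)$ steps.*

*(ii) If $\rho=0$, then recentering takes $\Omega(\delta_0^2)$ steps, with no further restriction on the step sizes.*

**Proof:** As $t_+\ge t-\alpha$, the iterates are early until the step sizes add up to at least $1/4$.

(i) Initially $u=1$. By (16), $u_+\le u$ when $u\ge1$, and by Lemma 4.1, $u_+\le3u$ always. Thus $u\le3$, and (17) gives $\alpha\le3\sqrt{u/z}=O(K^{-1/2})$.

(ii) Let $N$ be the first index for which $T=\sum_{k<N}\alpha_k\ge1/4$. By (17), $Q\ge Q_0:=\beta^2K/18$ in these $N$ steps. Summing (16) gives

$$0<u^{(N)}\le1+T-Q_0\sum_{k<N}\alpha_k^2\le1+T-Q_0T^2/N.$$

Hence $N\ge Q_0T^2/(1+T)\ge Q_0/20$. □

## 5 Concluding Remarks

With the default step size and in fixed dimension, the recentering bound of [10] has the right exponent for SDO, while for LO the exponent can be at least halved. The geometric reason is Lemma 3.4. In the orthant, a long run must keep returning to the same scaling, and each return constrains the direction. In (14), the iterates slide along a parabola and keep meeting new scalings. This parallels the fact that polytopes have polynomial volume growth in their Hilbert geometry [14], whereas a disc has exponential growth.

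The first open question is the exact exponent for LO. For $\rho=0$ it lies between $1/2$ and $2/3$ in terms of $\delta_0$, against 2 for SDO. For $\rho=2$ we do not know whether any positive power is needed.

The second concerns the dependence on $n$. Counting cells is wasteful, and it would be useful to know how large $K$ must be, compared with $n$, before the two classes separate.

The third concerns line searches. Our LO proof uses $\alpha\omega\le1$, so it does not cover exact minimization of $\delta$ along the search direction. We do not know whether Theorem 3.7 holds for that rule.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

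[3] Y.Q. Bai, M. El Ghami and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15:101–128, 2004.

[4] J.-P. Dedieu, G. Malajovich and M. Shub. On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, 5:145–171, 2005.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] R.D.C. Monteiro, I. Adler and M.G.C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[7] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Mathematical Programming*, 83:393–406, 1998.

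[8] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24:149–175, 1999.

[9] Y.E. Nesterov and M.J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

[10] J. Peng, C. Roos and T. Terlaky. A new class of polynomial primal-dual methods for linear and semidefinite optimization. AdvOl-Report 1999/1, McMaster University, 1999.

[11] J. Peng, C. Roos and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93:129–171, 2002.

[12] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[13] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

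[14] C. Vernicos. Asymptotic volume in Hilbert geometries. *Indiana University Mathematics Journal*, 62:1431–1441, 2013.
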